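# Short Proofs for Online Learning with Gaussian Payoffs and Side Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the learning problem of Wu, György and Szepesvári, in which each action reveals the mean payoffs of the actions through Gaussian noise of known, action-dependent variance. We give short, self-contained proofs of their finite-time lower bound, in its general and explicit forms, and of the regret bounds for both of their algorithms. The explicit lower bound follows from Jensen's inequality, with the regret in the alternative environment as the test function. The upper bounds follow from one maximal inequality and direct counting. The algorithms are unchanged, and every constant is at least as good as the original one. Under strong observability the shorter argument also saves a factor $\sqrt{\log K}$, where $K$ is the number of actions.

## 1 Introduction

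How quickly a learner can find the best of several actions depends on what each trial reveals about the others. Feedback graphs [2, 3] describe this by listing, for each action, the payoffs that it reveals. Wu, György and Szepesvári [1] refined the model by attaching a noise variance to each ordered pair of actions. Their central result bounds from below the regret of any algorithm, in each environment and at each horizon, in terms of its worst-case regret. For feedback graphs they complemented it with two algorithms, one matching the asymptotic rate and one matching the minimax rate.

The tools for such lower bounds have since been streamlined. The shortest route we know is that of Garivier, Ménard and Stoltz [4], which combines the chain rule, data processing and an estimate of the binary relative entropy. Asymptotic bounds with side observations have also been derived from the Bretagnolle–Huber inequality [5, 6]. The first algorithm of [1] has been extended to random graphs [5] and unequal variances [6]. A related method covers general structured bandits [7], and a different algorithm gives finer finite-time guarantees on undirected graphs [8]. These works extend or improve the guarantees. We know of no shorter analysis of the two original algorithms.

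In this paper we reprove all four theorems of [1] (Theorems 1, 6, 8 and 9 of the arXiv version) and the explicit lower bound (Corollary 3). No lemma of [1] is used. Beyond elementary probability we need only Ville's inequality and the finite minimax theorem.

Section 2 fixes the setting, and Section 3 treats the lower bound. Its general form is already an instance of data processing, and we claim no new idea there. The gain is in the explicit form: we never estimate the probability of an event or use the binary relative entropy, and the six cases of [1] become one calculation.

Section 4 treats the algorithms. For the first, a pigeonhole argument and a maximal inequality replace two counting propositions and two stopping-time lemmas. For the second, which has the longest analysis in [1], we count the time spent in each of its two kinds of phase separately. This removes both an induction over phases and the comparison between the two kinds, and it gives the minimax and problem-dependent bounds in a single formula. Section 5 concludes. Complete proofs are in the appendix.

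## 2 Problem Formulation

There are $K\ge2$ actions, with unknown mean payoffs $\theta\in\Theta=[0,D]^K$. In round $t$ the learner picks an action $i_t\in[K]$, possibly at random, based on its earlier observations. If $i_t=i$, it sees a fresh vector of independent observations whose $j$th coordinate has law $\mathcal N(\theta_j,\sigma_{ij}^2)$. The variances $\sigma_{ij}^2\in[0,\infty]$ are known, and an infinite variance means no observation. We say that $i$ *observes* the members of $S_i=\{j:\sigma_{ij}<\infty\}$. Every action is observed by at least one action.

Let $N\in\mathbb N^K$ count the plays of each action in $T$ rounds, and let $d_i(\theta)=\max_j\theta_j-\theta_i$. The expected regret is
$$R_T(\theta)=\mathbb E_\theta\langle N,d(\theta)\rangle .$$

### 2.1 Notation

The *margin* of action $i$ is
$$\Delta_i(\theta)=\theta_i-\max_{j\ne i}\theta_j .$$
For a suboptimal action it equals $-d_i(\theta)$. For an optimal action it equals $d_{\min}(\theta)$, the difference between the two largest means, which is zero in case of a tie. We put $d_{\max}=\max_i d_i$ and drop the argument $\theta$ when it is clear.

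The relative entropy between the observations of action $i$ under $\theta$ and $\theta'$ is
$$I_i(\theta,\theta')=\sum_j\frac{(\theta_j-\theta_j')^2}{2\sigma_{ij}^2}.$$
The sets $C_T^{\mathbb N}$ and $C_T^{\mathbb R}$ consist of the nonnegative integer and real vectors, respectively, whose $K$ coordinates sum to $T$. We use the conventions $0\cdot\infty=0/0=0$, $\sup\emptyset=0$ and $\min\emptyset=\infty$.

## 3 Lower Bounds

An algorithm can have zero regret in one environment at the expense of the others. The bounds therefore concern algorithms whose regret is at most some $B>0$ throughout $\Theta$.

### 3.1 A General Finite Time Lower Bound

For a distribution $q$ on $C_T^{\mathbb N}$, write $\bar q$ for its mean. Following [1], define
$$
\begin{aligned}
f(\theta,q,\theta')&=\inf\big\{\langle \bar q',d(\theta')\rangle:\ \mathrm{KL}(q,q')\le\langle\bar q,I(\theta,\theta')\rangle\big\},\\
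g(\theta,c)&=\inf_{q:\,\bar q=c}\ \sup_{\theta'\in\Theta}f(\theta,q,\theta'),\\
b(\theta,B)&=\inf\big\{\langle c,d(\theta)\rangle:\ c\in C_T^{\mathbb R},\ g(\theta,c)\le B\big\}.
\end{aligned}
$$

**Theorem 1.** *Suppose that an algorithm satisfies $\sup_{\theta'\in\Theta}R_T(\theta')\le B$. Fix $\theta\in\Theta$ and let $\nu=\mathbb E_\theta N$. Then $R_T(\theta)\ge b(\theta,B)$. Moreover, for every $\theta'\in\Theta$,*
$$
\sum_j\nu_jI_j(\theta,\theta')+\log2\ \ge\ \sum_j\frac{\nu_j}{T}\log\Big(1+\frac{T\,d_j(\theta')}{B}\Big).\tag{1}
$$

The first assertion is Theorem 1 of [1]. Inequality (1), which is linear in $\nu$, is our shortcut to the explicit bound.

Both assertions come from the easy half of the Donsker–Varadhan formula [9], which we prove on the way. For (1) the test function is $1+\langle N,d(\theta')\rangle/B$. This adapts the classical entropy inequality [10, Appendix 1], where the test function is one plus a multiple of an indicator. The idea of working with expected fractions of plays instead of events is from [4].

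### 3.2 A Relaxed Lower Bound

We now move one mean at a time. For an action $i$ and a direction $s\in\{+1,-1\}$, let
$$
m_{i,s}=\sup\Big\{\frac1{\epsilon^2}\log\frac{T(\epsilon+s\Delta_i)}{4B}:\ \epsilon>0,\ \ \epsilon+s\Delta_i>0,\ \ \theta_i+s\epsilon\in[0,D]\Big\},
$$
and set
$$
m_i=\begin{cases}m_{i,-\operatorname{sgn}\Delta_i}&\text{if }|\Delta_i|\ge4B/T,\\ \min\{m_{i,+1},\,m_{i,-1}\}&\text{otherwise.}\end{cases}
$$

**Corollary 2.** *Under the hypothesis of Theorem 1, for every $\theta\in\Theta$,*
$$
R_T(\theta)\ge\inf\Big\{\langle c,d(\theta)\rangle:\ c\in C_T^{\mathbb R},\ \ \sum_j\frac{c_j}{\sigma_{ji}^2}\ge m_i\ \text{ for all }i\Big\}.
$$

Substituting $\Delta_i=-d_i$ or $\Delta_i=d_{\min}$ gives the four expressions of [1, Section 3.2], except that they have $8B$ inside the logarithm where we have $4B$. The boundary cases that [1] lists separately impose no constraint. Hence Corollary 2 implies Corollary 3 of [1]. The asymptotic and minimax consequences drawn there are evaluations of this linear program, and we do not repeat them.

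## 4 Algorithms

As in [1], the upper bounds assume $\sigma_{ij}\in\{\sigma,\infty\}$. We take $\sigma>0$, since without noise $\theta$ is known once every action has been observed.

### 4.1 An Asymptotically Optimal Algorithm

For $\lambda\in\mathbb R^K$ with a unique largest coordinate, let
$$
C_\lambda=\Big\{c\in[0,\infty)^K:\ \sum_{i:\,j\in S_i}c_i\ge\frac{2\sigma^2}{\Delta_j(\lambda)^2}\ \text{ for all }j\Big\}.
$$
Let $c(\lambda)$ minimize $\langle c,d(\lambda)\rangle$ over $C_\lambda$. Any fixed rule for choosing among minimizers will do, including that of [1]. Put
$$c_i(\theta,\epsilon)=\sup\{c_i(\lambda):\|\lambda-\theta\|_\infty\le\epsilon\}.$$

Before round $t$, action $i$ has been played $N_i(t)$ times and observed $n_i(t)$ times. The vector of sample means is $\hat\theta_t$, and almost surely it has no ties. The forced exploration in the following algorithm goes back to [11].

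> **Algorithm 1** (from [1]; parameters $\alpha$ and $\beta(\cdot)$). In each round $t\le K$, play an action that observes action $t$. For $t>K$, let $n_e(t)$ be the number of earlier forcing and tracking rounds, and use the first rule that applies.
>
> 1. *Exploiting.* If $N(t)/(4\alpha\log t)\in C_{\hat\theta_t}$, play the action with the largest sample mean.
> 2. *Forcing.* If $\min_jn_j(t)<\beta(n_e(t))/K$, choose a least observed action and play an action that observes it.
> 3. *Tracking.* Play an action $i$ with $N_i(t)<4\alpha\,c_i(\hat\theta_t)\log t$.

When rule 1 fails, rule 3 has an action to offer because $C_{\hat\theta_t}$ is upward closed.

**Theorem 3.** *Let $\alpha>2$, and let $\beta$ be nondecreasing and subadditive on $\mathbb N$, with $0\le\beta(n)\le n/2$. Write $\beta(x)=\sup_{n\le x}\beta(n)$ for other arguments. For all $\theta\in\Theta$ and $\epsilon>0$, Algorithm 1 satisfies*
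$$
\begin{aligned}
R_T(\theta)\le{}&\Big(2K+\frac{2K}{\alpha-2}\Big)d_{\max}+4Kd_{\max}\sum_{s=0}^T\exp\Big(-\frac{\beta(s)\epsilon^2}{2K\sigma^2}\Big)\\
&+2d_{\max}\,\beta\Big(4\alpha\log T\sum_ic_i(\theta,\epsilon)+K\Big)+4\alpha\log T\sum_ic_i(\theta,\epsilon)\,d_i .
\end{aligned}
$$

This is Theorem 6 of [1], whose first coefficient is the larger number $2K+2+4K/(\alpha-2)$. Our proof keeps from [1] the classification of rounds and the use of subadditivity. It differs in how the forcing rounds and the inaccurate tracking rounds are counted.

### 4.2 A Minimax Optimal Algorithm

We recall the graph parameters of [2, 3]. An action is *weakly observable* if it does not observe itself and some other action does not observe it either. The problem is *weakly observable* if such an action exists, and *strongly observable* otherwise. Let $\kappa$ be the largest size of a set in which no action observes another. Let $\rho$ be the smallest size of a nonempty set whose members together observe all weakly observable actions. Thus $\rho=1$ under strong observability. Theorem 9 of [1] also needs this convention, as its proof divides by $\rho$.

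For $A,A'\subseteq[K]$, define
$$m(A,A')=\max_c\ \min_{j\in A'}\sum_{i:\,j\in S_i}c_i,$$
where $c$ ranges over distributions on $A$, and let $c(A,A')$ be a maximizer. Let $A^{\mathcal S}$ consist of the members of $A$ observed by some member of $A$, and let $A^{\mathcal W}=A\setminus A^{\mathcal S}$.

The algorithm runs in phases. At the start of phase $r$, the active set is $A_r$, the number of elapsed rounds is $t_r$, and action $j$ has $n_j(r)$ observations with mean $\hat\theta_{j,r}$. Set
$$
w_{j,r}=\sigma\sqrt{\frac{2\log(8K^2r^3/\delta)}{n_j(r)}},\qquad
\alpha_r=\min\Big\{1,\ \min_{s\le r}m([K],A_s^{\mathcal W})\Big\},\qquad
\gamma(r)=\Big(\frac{\sigma\alpha_rt_r}{D}\Big)^{2/3}.
$$

> **Algorithm 2** (from [1]; parameter $\delta$). Start with $A_1=[K]$. While $|A_r|\ge2$, run phase $r$:
>
> 1. If $\min_{j\in A_r^{\mathcal W}}n_j(r)<\min\{\min_{j\in A_r^{\mathcal S}}n_j(r),\ \gamma(r)\}$, call the phase *weak* and set $c_r=c([K],A_r^{\mathcal W})$. Otherwise call it *strong* and set $c_r=c(A_r,A_r^{\mathcal S})$.
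> 2. Play each action $i$ exactly $\lceil c_{r,i}\|c_r\|_0\rceil$ times, where $\|c_r\|_0$ is the size of the support of $c_r$.
> 3. Let $A_{r+1}$ consist of those $i\in A_r$ with $\hat\theta_{i,r+1}+w_{i,r+1}\ge\max_{j\in A_r}(\hat\theta_{j,r+1}-w_{j,r+1})$.
>
> Once a single action is active, play it forever.

**Theorem 4.** *Let $\theta\in\Theta$, $\delta\in(0,1)$ and $L=\log(2KT/\delta)$. Put*
$$\Lambda=\min\Big\{\Big(\frac{\sigma T}{\rho D}\Big)^{2/3},\ \frac{96\sigma^2L}{d_{\min}^2}\Big\},$$
*where the second entry is infinite if $d_{\min}=0$. With probability at least $1-\delta$, Algorithm 2 satisfies*
$$
\sum_{t=1}^Td_{i_t}\le\big(2+6\sqrt{6L}\big)\rho D\Lambda+2K^2D+\frac{8K^3\sigma^2}{D}.\tag{2}
$$
*If the problem is strongly observable, then on the same event*
$$
\sum_{t=1}^Td_{i_t}\le2KD+16\sigma\sqrt{6\kappa TL}.\tag{3}
$$

Since $L>1$ and $96(2+6\sqrt6)<1603$, the first term of (2) is at most
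$$
\min\Big\{7\sqrt{6L}\,(\rho D)^{1/3}(\sigma T)^{2/3},\ \ \frac{1603\,\rho D\sigma^2L^{3/2}}{d_{\min}^2}\Big\}.
$$
These are the leading terms of Theorem 8 (weakly observable case) and Theorem 9 of [1]. The remaining terms in each of those bounds are at least $13K^3D+125K^3\sigma^2/D$. The strongly observable case of Theorem 8 is (3) with the larger factor $80\sqrt{\log K}$ in place of $16$. Theorem 4 therefore implies both theorems.

The improvement in (3) uses a result of Harutyunyan, Le, Newman and Thomassé [12]: the fractional domination number of a digraph is at most twice its independence number. We include a version of their short argument.

## 5 Conclusions and Open Problems

We obtained the finite-time lower bound of [1] from one change of measure, and the guarantees for both algorithms from one concentration inequality. Since the latter only needs sub-Gaussian noise, Theorems 3 and 4 also hold when the observations form independent i.i.d. $\sigma$-sub-Gaussian sequences.

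We leave two questions open. How much weaker than $b(\theta,B)$ can the linear program given by all the constraints (1) be? And does the analysis of Algorithm 2 extend to unequal variances, where there is no clear division into weak and strong phases?

## A Proofs for Section 3

### A.1 Proof of Theorem 1

Fix $\theta'$ and put $I=\sum_j\nu_jI_j(\theta,\theta')$. Let $q$ and $q'$ be the laws of $N$ under $\theta$ and $\theta'$. We prove (1) and $\mathrm{KL}(q,q')\le I$. Both are trivial if $I=\infty$, so assume $I<\infty$.

Under $\theta$, only actions with $I_j<\infty$ are then played. The law of the history under $\theta$ therefore has a density $e^Z$ with respect to its law under $\theta'$, where $Z$ is the sum of the log-likelihood ratios of the $T$ observation vectors. Given the past and $i_t$, the $t$th summand has mean $I_{i_t}$, so $\mathbb E_\theta Z=I$. For any $h\ge0$ that is positive on the support of $q$, Jensen's inequality gives
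$$
\mathbb E_\theta\log h(N)-I\ \le\ \log\mathbb E_\theta\big[h(N)e^{-Z}\big]\ \le\ \log\mathbb E_{\theta'}h(N).\tag{4}
$$

First take $h=q/q'$. The right side of (4) is zero, so $\mathrm{KL}(q,q')\le I$. Thus $q'$ is feasible in the definition of $f$, and $f(\theta,q,\theta')\le R_T(\theta')\le B$ for every $\theta'$. Hence $g(\theta,\nu)\le B$, and $b(\theta,B)\le\langle\nu,d(\theta)\rangle=R_T(\theta)$.

Next take $h(N)=1+\langle N,d(\theta')\rangle/B$. The right side of (4) is at most $\log2$. The weights $N_j/T$ sum to one, so by concavity
$$\log h(N)\ge\sum_j\frac{N_j}T\log\Big(1+\frac{Td_j(\theta')}B\Big).$$
Taking expectations gives (1). ∎

### A.2 Proof of Corollary 2

It suffices to show that $\nu$ is feasible. Fix $i$. Let $(s,J)=(+1,[K]\setminus\{i\})$ if $\nu_i\le T/2$, and $(s,J)=(-1,\{i\})$ otherwise. In either case $\sum_{j\in J}\nu_j\ge T/2$.

Obtain $\theta'$ from $\theta$ by adding $s\epsilon$ to coordinate $i$. By the definition of the margin,
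$$d_j(\theta')\ge\epsilon+s\Delta_i\qquad\text{for all }j\in J.\tag{5}$$
For every $\epsilon$ allowed in the definition of $m_{i,s}$, inequality (1) therefore yields
$$
\frac{\epsilon^2}2\sum_j\frac{\nu_j}{\sigma_{ji}^2}+\log2\ \ge\ \frac12\log\Big(1+\frac{T(\epsilon+s\Delta_i)}B\Big).
$$
Rearranging gives $\sum_j\nu_j/\sigma_{ji}^2\ge m_{i,s}$.

Finally, $s\Delta_i\ge4B/T$ is impossible, because (5) with $\epsilon=0$ would give $R_T(\theta)\ge2B$. So $s=-\operatorname{sgn}\Delta_i$ whenever $|\Delta_i|\ge4B/T$, and $m_{i,s}\ge m_i$ always holds. ∎

## B Proofs for Section 4.1

We use the standard construction [13, Section 4.6] in which the observations of each action $j$ are read in order from an i.i.d. $\mathcal N(\theta_j,\sigma^2)$ sequence drawn in advance. Let $e_{j,n}$, for $n\ge1$, be the mean of its first $n$ terms minus $\theta_j$. For $x\ge0$ and $\epsilon>0$,
$$
\Pr\big(|e_{j,n}|>\epsilon\text{ for some }n\ge x\big)\le2\exp\Big(-\frac{x\epsilon^2}{2\sigma^2}\Big).\tag{6}
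$$
Indeed, on this event one of the two nonnegative mean-one martingales $\exp\big(n(\pm\epsilon\, e_{j,n}-\epsilon^2/2)/\sigma^2\big)$ exceeds $a=\exp(x\epsilon^2/(2\sigma^2))$. By Ville's inequality, such a martingale ever exceeds $a$ with probability at most $1/a$.

### B.1 Proof of Theorem 3

*Exploiting rounds.* In such a round, rule 1 guarantees
$$|\Delta_k(\hat\theta_t)|/2\ge\sigma\sqrt{2\alpha\log t/n_k(t)}\qquad\text{for every }k.$$
Suppose that the action $i$ played is worse than some action $j$. Their absolute estimation errors then sum to more than
$$\hat\theta_{i,t}-\hat\theta_{j,t}\ge\tfrac12|\Delta_i(\hat\theta_t)|+\tfrac12|\Delta_j(\hat\theta_t)|.$$
Hence $|e_{k,n}|>\sigma\sqrt{2\alpha\log t/n}$ for some $k$ and some $n<t$. By (6) and a union bound, this has probability at most $2Kt^{1-\alpha}$. Summing over $t\ge2$, the expected cost of exploiting is at most $2Kd_{\max}/(\alpha-2)$.

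*Tracking rounds.* Call a tracking round *accurate* if $\|\hat\theta_t-\theta\|_\infty\le\epsilon$. Up to time $T$, let $G_i$ count the accurate tracking rounds that play $i$, let $G=\sum_iG_i$, and let $H$ count the inaccurate ones. Rule 3, applied in the last round counted by $G_i$, gives
$$G_i\le4\alpha\,c_i(\theta,\epsilon)\log T+1.\tag{7}$$
An inaccurate tracking round with $n_e(t)=s$ requires $|e_{j,n}|>\epsilon$ for some $j$ and some $n\ge\beta(s)/K$, since rule 2 did not apply. Each value of $s$ belongs to at most one tracking round. So (6) gives
$$\mathbb E H\le2K\sum_{s=0}^T\exp\Big(-\frac{\beta(s)\epsilon^2}{2K\sigma^2}\Big).\tag{8}$$

*Forcing rounds.* Let $F$ be their number up to time $T$. Label each with the pair $(j,n_j(t))$, where $j$ is the least observed action chosen in rule 2. The round increases $n_j$, so the labels are distinct. They satisfy $1\le n_j(t)<\beta(F+G+H)/K$. Counting the possible labels gives
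$$F\le\beta(F+G+H)\le\beta(G)+\frac{F+H}2,$$
and hence $F+H\le2H+2\beta(G)$.

Adding the first $K$ rounds, we obtain
$$
R_T(\theta)\le\Big(K+\frac{2K}{\alpha-2}+2\,\mathbb EH+2\,\mathbb E\beta(G)\Big)d_{\max}+\sum_id_i\,\mathbb EG_i .
$$
Substituting (7) and (8) proves the theorem. ∎

## C Proofs for Section 4.2

**Lemma 5.** *Let $|A|\ge2$. Then $m([K],A^{\mathcal W})\ge1/\rho$ and $m(A,A^{\mathcal S})\ge1/K$. Under strong observability, $A^{\mathcal S}=A$ and $m(A,A)\ge1/(2\kappa)$.*

*Proof.* Since $|A|\ge2$, every member of $A^{\mathcal W}$ is weakly observable. The first two bounds follow by using the uniform distributions on a set attaining $\rho$ and on $A$, respectively. It also follows that $A^{\mathcal W}=\emptyset$ under strong observability.

For the last bound, let $Y$ consist of the members of $A$ that observe themselves. Each member of $A\setminus Y$ is observed by every other action. If $Y=\emptyset$, the uniform distribution on two members of $A$ gives $m(A,A)\ge1/2$. Otherwise, by the minimax theorem,
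$$m(A,A)\ge m(Y,Y)=\min_p\max_{i\in Y}p(S_i),$$
where $p$ ranges over distributions on $Y$.

Fix $p$ and proceed greedily, as in [12]. Every nonempty $V\subseteq\operatorname{supp}p$ contains an $i$ with
$$p(\{j\in V:i\in S_j\})\le p(S_i\cap V),$$
because the two sides have the same $p$-weighted sum over $i\in V$. Starting from $V=\operatorname{supp}p$, repeatedly select such an $i$ and delete both displayed sets, which contain $i$, until $V$ is empty. No selected action observes another, so there are at most $\kappa$ steps. Each step deletes mass at most $2\max_{i\in Y}p(S_i)$. This maximum is therefore at least $1/(2\kappa)$. ∎

### C.1 Proof of Theorem 4

We consider the phases with $t_r<T$, all of which have $r\le T$. Write
$$\ell_r=\min_{j\in A_r}n_j(r),\qquad M=4\sigma\sqrt{6L},\qquad\phi(u)=\Big(\frac{\sigma u}{\rho D}\Big)^{2/3}.$$
Then $\ell_r$ is nondecreasing and $\Lambda=\min\{\phi(T),M^2/d_{\min}^2\}$. By Lemma 5, $\alpha_r\ge1/\rho$.

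Phase $r$ has length $\tau_r\le2\|c_r\|_0\le2K$. If it uses $c(A,A')$, it observes each member of $A'$ at least
$$\|c_r\|_0\,m(A,A')\ge\tau_r\,m(A,A')/2\tag{9}$$
times. In particular, the first phase observes every action.

*Confidence intervals.* For $r\ge2$ we have $1\le n_j(r)\le2Kr$. By (6) and a union bound over $r$, $j$ and the value of $n_j(r)$, all the inequalities $|\hat\theta_{j,r}-\theta_j|\le w_{j,r}$ hold except with probability
$$\sum_{r\ge2}K\cdot2Kr\cdot\frac{2\delta}{8K^2r^3}<\delta .$$
Assume from now on that they hold. An optimal action $i^*$ is then never eliminated, so no regret is incurred once a single action remains. For $r\ge2$, each $i\in A_r$ has $d_i\le2w_{i,r}+2w_{i^*,r}$. Since $\log(8K^2r^3/\delta)\le3L$ and $|A_r|\ge2$,
$$d_{\min}\le\max_{i\in A_r}d_i\le M/\sqrt{\ell_r}.\tag{10}$$
This also holds for $r=1$, where the right side is infinite.

*Weak phases.* Suppose there is a weak phase, and let $v$ be the last one. The active set takes at most $K-1$ values during the phases. For each value, set aside its last weak phase, if any. The phases set aside contain at most $2K(K-1)$ rounds.

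Any other weak phase $r$ has the same active set as the next weak phase $r'$. In a weak phase the minimum defining $\ell$ is attained on $A^{\mathcal W}$, so (9) gives
$$\ell_{r'}-\ell_r\ge\alpha_v\tau_r/2.$$
Because $\ell$ is nondecreasing, these increments sum to at most $\ell_v$. These phases thus have total length at most $2\ell_v/\alpha_v$.

From $\ell_v<\gamma(v)$ we get $\ell_v/\alpha_v\le\alpha_v^{-1/3}(\sigma T/D)^{2/3}\le\rho\,\phi(T)$. From (10) we get $\ell_v/\alpha_v\le\rho M^2/d_{\min}^2$. Each round costs at most $D$, so all weak phases together cost at most
$$2\rho D\Lambda+2K(K-1)D.\tag{11}$$

*Strong phases.* Let $r$ be strong, and let $u_r\le t_r$ be the number of rounds in earlier *strong* phases. A member of $A_r^{\mathcal S}$ belongs to $A_s^{\mathcal S}$ for all $s\le r$. By (9) and Lemma 5, it has at least $u_r/(2K)$ observations. Since the test in step 1 failed and $\gamma(r)\ge\phi(u_r)$,
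$$\ell_r\ge\min\{u_r/(2K),\ \phi(u_r)\}.$$
The minimum equals $\phi(u_r)$ once $u_r\ge u_*:=8K^3\sigma^2/D^2$. In that case (10) and $u_r\le T$ give $\phi(u_r)\le\Lambda$, that is,
$$u_r\le U:=\rho D\Lambda^{3/2}/\sigma .$$

Number the rounds of strong phases $k=1,2,\dots$. Those with $k<u_*+2K$ cost at most $(u_*+2K)D$ in total. Any other round $k$ lies in a phase $r$ with $0<u_*\le k-2K\le u_r\le U$. It plays an active action, so by (10) it costs at most $M/\sqrt{\phi(k-2K)}$. The strong phases therefore cost at most
$$
(u_*+2K)D+\int_0^U\frac{M\,du}{\sqrt{\phi(u)}}=\frac{8K^3\sigma^2}D+2KD+6\sqrt{6L}\,\rho D\Lambda .
$$
Adding (11) proves (2).

*Strong observability.* Here every phase is strong and $A_r^{\mathcal S}=A_r$. By (9) and Lemma 5, $\ell_r\ge t_r/(4\kappa)$. Each round $k>2K$ thus costs at most $M\sqrt{4\kappa/(k-2K)}$, and the total is at most
$$2KD+\int_0^TM\sqrt{4\kappa/u}\,du=2KD+16\sigma\sqrt{6\kappa TL}.$$
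This proves (3). ∎
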